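\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{An Optimal Randomized Mechanism for Hybrid Facility Location\\ with Multiple Locations per Agent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A facility is to be placed on a closed interval. Each agent controls several locations, and wants the facility either far from them (type $1$) or close to them (type $2$). The number of locations of each agent is public, while his type and the locations themselves are private. The objective is the sum of the agents' utilities. Feigenbaum and Sethuraman defined this model and gave randomized strategyproof mechanisms for two special cases: a $\frac{23}{13}$-approximation when every agent has one location, and a $\frac32$-approximation when every agent is of type $1$. We ask what it costs to allow both types and many locations at once.

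We show that the best approximation ratio of a mechanism that is strategyproof in expectation is exactly $\frac32$. In our mechanism, a random agent names his favorite point and vetoes one of three fixed lotteries. The matching lower bound uses two agents with a growing number of locations. It holds when both are of type $1$, so admitting type $2$ agents costs nothing in the worst case. We also show that the best deterministic ratio remains $3$. Finally, on the circle and on spheres, the best randomized ratio is again exactly $\frac32$, even if each location has its own type.
\end{abstract}

\section{Introduction}

Suppose that a town is choosing the site of a stadium along its main road. A company that owns several restaurants on the road would like the crowds nearby, and a landlord who owns several apartment buildings would not. The town may know how many properties each party represents without knowing which addresses matter to it, or whether it welcomes the stadium. A party whose properties are spread out may also be nearly indifferent to the decision, and it has no reason to admit this.

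Feigenbaum and Sethuraman \cite{FS} formulated a model for such situations. An agent of type $1$ receives, for each of his locations, its distance from the facility. An agent of type $2$ receives the length of the road minus that distance. The planner wants a strategyproof mechanism that approximates the largest total utility, the \emph{maxisum} objective. The mechanisms of \cite{FS} treat the two features of this \emph{hybrid} model separately. With both types and one location per agent, they achieve a randomized ratio of $\frac{23}{13}\approx1.77$. With many locations and type $1$ only, they achieve $\frac32$. The lower bound given for both settings is $\frac{2}{\sqrt3}\approx1.15$. One would expect the combination of the two features to be harder than either. We show that it is exactly as hard as the second alone.

Approximate mechanism design for facility location, including agents with several locations, goes back to \cite{PT}; see also \cite{LWZ}. The obnoxious model, in which all agents are of type $1$, is due to \cite{CYZ}, where the ratios $3$ and $\frac32$ first appear. Its version with several locations is also studied in \cite{MYZ}, and other objectives are considered in \cite{CLW,WFL}. Agents of both types were introduced independently in \cite{ZL}, and were studied further in \cite{FLSWZ}. We know of no published ratio below $\frac{23}{13}$ when types and locations are both private, and of no tight randomized maxisum bound for either the obnoxious or the hybrid model with several locations. Our randomized mechanisms are lotteries over unilateral rules in the sense of \cite{Gib}, and they draw agents in proportion to their size, like the weighted random dictator of \cite{MPR}.

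Our results, all for the maxisum objective with public numbers of locations, are as follows.
\begin{itemize}
\item We give a $\frac32$-approximate mechanism, strategyproof in expectation, for the hybrid model on an interval with any number of locations per agent (Theorem~\ref{thm:main}). This is our main result.
\item We prove that no randomized strategyproof mechanism has a ratio below $\frac32-\frac1{2k}$ for two agents with $k$ locations each, $k$ odd, even if their types are fixed and known (Theorem~\ref{thm:lower}). Thus, when the number of locations is unrestricted, our mechanism is optimal, and so are the $\frac32$-approximate mechanisms of \cite{FS} for type $1$ agents.
\item We observe that the optimal deterministic ratio in the same model is $3$ (Theorem~\ref{thm:det}).
\item On spheres with the geodesic metric, including the circle, we show that the optimal randomized ratio with unrestricted numbers of locations is $\frac32$. Here one agent may have locations of both types (Theorem~\ref{thm:sphere}).
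\end{itemize}

\section{Model}

We use the model of \cite[Section 7]{FS}, translated to the interval $I=[-1,1]$. Agent $i\in N=\{1,\dots,n\}$ has a private type $\theta_i\in\{1,2\}$ and private locations $z^i_1,\dots,z^i_{k_i}\in I$, where $k_i$ is public. His benefit from a facility at $t$ is
\[
B_i(t)=\sum_{l=1}^{k_i}|z^i_l-t|\quad\text{if }\theta_i=1,\qquad
B_i(t)=\sum_{l=1}^{k_i}\bigl(2-|z^i_l-t|\bigr)\quad\text{if }\theta_i=2.
\]
A randomized mechanism maps the reported types and locations to a random point $Y\in I$.

\begin{definition}
A mechanism is strategyproof (in expectation) if, whatever the others report, each agent $i$ maximizes $\E[B_i(Y)]$ by reporting his true type and locations. It is $\alpha$-approximate if $\max_t\sum_iB_i(t)\le\alpha\,\E[\sum_iB_i(Y)]$ for all $n$, all $k_1,\dots,k_n$ and all profiles.
\end{definition}

It is convenient to normalize. Let
\[
w_i=\frac{k_i}{\sum_jk_j},\qquad v_i(t)=\frac{B_i(t)}{k_i}-1,\qquad W(t)=\sum_iw_iv_i(t).
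\]
The social benefit is then proportional to $1+W(t)$. Each $v_i$ is $1$-Lipschitz. It is convex for type $1$ and concave for type $2$.

We split $v_i$ into a linear part and a part that vanishes at the endpoints. Define
\[
\beta(z,t)=1-|z-t|-zt=\min\{(1+z)(1-t),\,(1+t)(1-z)\},
\]
where the first term attains the minimum when $z\le t$. Write $\avg_z$ for the average over the locations of agent $i$, and let $\bar z_i=\avg_z z$ and $G_i(t)=\avg_z\beta(z,t)$. Then
\begin{equation}\label{eq:split}
v_i(t)=\begin{cases}s_it-G_i(t),\quad s_i=-\bar z_i,&\text{if }\theta_i=1,\\
s_it+G_i(t),\quad s_i=\bar z_i,&\text{if }\theta_i=2.\end{cases}
\end{equation}
In particular $v_i(\pm1)=\pm s_i$. Let $U$ be the uniform distribution on $I$. The mean of $G_i$ under $U$ is
\[
g_i=\avg_z\frac{1-z^2}{2}.
\]
So the mean $b_i$ of $v_i$ under $U$ is $-g_i$ for type $1$ and $g_i$ for type $2$.

Let $\tau_i=1$ if $s_i\ge0$ and $\tau_i=-1$ otherwise; this is an endpoint that agent $i$ weakly prefers. Let $p_i=\tau_i$ for type $1$, and let $p_i$ be the leftmost median of his locations for type $2$. In both cases $p_i$ maximizes $v_i$. Finally, we write $r^+=\max\{r,0\}$.

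\section{Deterministic and Randomized Mechanisms on the Interval}

We start with the deterministic case, where the weighted majority rule that \cite{FS} uses for type $1$ agents continues to work.

\begin{theorem}\label{thm:det}
The mechanism that chooses $1$ if $\sum_{i:\tau_i=1}w_i\ge\frac12$, and $-1$ otherwise, is strategyproof and $3$-approximate.
\end{theorem}

\begin{proof}
A misreport cannot add weight to the endpoint that the agent prefers, so the mechanism is strategyproof. By symmetry, assume that it chooses $1$, so that the agents with $s_i\ge0$ have weight at least $\frac12$. Fix $a\in I$. The Lipschitz property gives $v_i(a)\le\min\{s_i+1-a,\,-s_i+1+a\}$. Hence $v_i(a)-3s_i$ is at most $1-|a|$ when $s_i\ge0$, and at most $3+|a|$ always. Averaging gives $W(a)-3W(1)\le2$, that is, $1+W(a)\le3(1+W(1))$.
\end{proof}

No deterministic strategyproof mechanism has a ratio below $3$, even for type $1$ agents with one location each \cite[Theorem 5]{FS}. So Theorem~\ref{thm:det} is best possible.

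Our randomized mechanism uses three fixed lotteries: the point $-1$, the point $1$, and $U$. Agent $j$ values them at $-s_j$, $s_j$ and $b_j$. We say that he \emph{vetoes} $U$ if $\theta_j=1$ and $g_j>|s_j|$, and that he vetoes $-\tau_j$ otherwise. Either way, he vetoes a lottery that he likes least.

\begin{theorem}\label{thm:main}
Draw an agent $j$ with probability $w_j$. Locate the facility at $p_j$ with probability $\frac13$, and according to each of the two lotteries that $j$ does not veto with probability $\frac13$. This mechanism is strategyproof and $\frac32$-approximate.
\end{theorem}

The analysis reduces to an inequality about two agents at a time. Let $\kappa_j=0$ if $j$ vetoes $U$, and $\kappa_j=\tau_j$ otherwise. When $j$ is drawn, the expectation of $v_i(Y)$ is $\frac13(v_i(p_j)+\kappa_js_i+|\kappa_j|b_i)$. For a fixed point $a\in I$, define
\[
D(i,j)=2v_i(a)-v_i(p_j)-\kappa_js_i-|\kappa_j|b_i .
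\]

\begin{lemma}[Pair Lemma]\label{lem:pair}
For every profile and every $a\in I$, there are vectors $u_1,\dots,u_n$ in an inner product space such that, for all $i,j\in N$ (not necessarily distinct),
\[
Q(i,j):=D(i,j)+D(j,i)+\ip{u_i}{u_j}\le2 .
\]
\end{lemma}

We prove the lemma in the next section.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The report of agent $j$ matters only when he is drawn, and the probability of this does not depend on the reports. When he is drawn, his report determines a point and a veto. The truthful report selects a best point and removes a worst lottery. So the mechanism is strategyproof.

Let $a$ be an optimal location. We have $\sum_{i,j}w_iw_jD(i,j)=2W(a)-3\E[W(Y)]$. Multiplying the inequality of Lemma~\ref{lem:pair} by $w_iw_j$ and summing gives
\[
2\bigl(2W(a)-3\E[W(Y)]\bigr)+\Bigl\|\sum_iw_iu_i\Bigr\|^2\le2 .
\]
Therefore $2(1+W(a))\le3(1+\E[W(Y)])$.
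\end{proof}

A simpler candidate chooses $p_j$ with probability $\frac23$ and a uniformly random endpoint otherwise. Its analogue is optimal on the circle (Section~\ref{sec:sphere}), but on the interval it fails. Take two type $2$ agents with locations $(1,1)$ and $(0,1)$, and a type $1$ agent with locations $(\epsilon,\epsilon,\epsilon)$, where $\epsilon\downarrow0$. The favorite points are $1,0,-1$, and $W$ tends to $\frac37,-\frac27,-\frac37$ at these points. The ratio tends to $\frac{30}{19}>\frac32$.

\section{Proof of the Pair Lemma}

About tie-breaking, the proof uses only that $\tau_is_i\ge0$, that $p_i$ maximizes $v_i$, and that $p_i=\tau_i$ for type $1$. These properties and the veto rule are preserved by reflecting $I$. We may therefore assume that $a\in[0,1]$, and we set $\delta=1-a$.

We first collect some elementary bounds, omitting the index of the agent.

\begin{lemma}\label{lem:G}
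For every agent and every $t\in I$:
\begin{enumerate}
\item[(G1)] $0\le G(t)\le2g$ and $g\le\frac{1-s^2}{2}$. In particular, $g\le\frac12$ and $|s|+g\le1$.
\item[(G2)] $G(a)\ge\delta g$ and $2g-2G(a)\le a^2$.
\item[(G3)] $G(t)\le\min\{(1+\bar z)(1-t),\,(1+t)(1-\bar z)\}$. If $t\ge a$, then $G(t)\le2G(a)$.
\item[(G4)] $G$ is $(1+|s|)$-Lipschitz.
\end{enumerate}
\end{lemma}

\begin{proof}
(G1) follows from $0\le\beta(z,t)\le1-z^2$ and $\avg_zz^2\ge s^2$.

It is enough to check (G2) for a single location $z$. If $z\le a$, then $\beta(z,a)=(1+z)\delta\ge\delta\frac{1-z^2}2$, and $1-z^2-2\beta(z,a)=(1+z)(2a-(1+z))\le a^2$. If $z\ge a$, then $\beta(z,a)\ge1-z\ge\frac{1-z^2}2$, which gives both claims.

(G3) follows from the expression of $\beta$ as a minimum. For its second part, note that each of the two terms at most doubles when $a\ge0$ is replaced by $t\ge a$. (G4) follows from \eqref{eq:split}.
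\end{proof}

For a type $2$ agent, define
\[
e=v(a),\qquad x=e+s=v(a)-v(-1),\qquad y=e-s=v(a)-v(1),\qquad m=(e-|s|-g)^+ .
\]

\begin{lemma}\label{lem:C}
For every type $2$ agent:
\begin{enumerate}
\item[(C1)] $x\le1+\min\{a,p\}$, $\;y\le1-\max\{a,p\}$, and $e\le1-\frac12|a-p|$.
\item[(C2)] $m\le\min\{g,\frac{\delta}2,\frac{1-|p|}2\}$. Also, $y-g\le m$ if $\tau=1$, and $x-g\le m$ if $\tau=-1$.
\item[(C3)] If $\tau=-1$, then $e\le\delta$ and $x-p\le1-(a+p)^+$.
\end{enumerate}
\end{lemma}

\begin{proof}
(C1) holds because $v$ is $1$-Lipschitz, $v(a)\le v(p)$, and $e=\frac{x+y}2$.

By (G1), $e-|s|\le e-as=G(a)\le2g$. Hence $e-|s|-g\le\min\{g,\frac12(e-|s|)\}$. Now $e-|s|=\min\{x,y\}$, which equals $y$ if $\tau=1$ and $x$ if $\tau=-1$. By (C1) it is at most $\min\{\delta,1-|p|\}$. This proves (C2).

If $\tau=-1$, then $x\le e\le y\le\delta$. So $x\le\min\{\delta,1+p\}=1+p-(a+p)^+$, proving (C3).
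\end{proof}

We now define the vectors. Let $\psi_z(t)=\sign(z-t)-z$, viewed as an element of $L^2(I,U)$. Direct integration gives $\ip{\psi_z}{\psi_{z'}}=\beta(z,z')$; up to scaling, this is the covariance of the Brownian bridge. Let $\Psi_i=\avg_z\psi_z$ over the locations of agent $i$. By convexity, $\|\Psi_i\|^2\le\avg_z(1-z^2)=2g_i$. Thus
\begin{equation}\label{eq:psi}
\ip{\psi_t}{\Psi_j}=G_j(t),\qquad\ip{\Psi_i}{\Psi_j}\le g_i+g_j .
\end{equation}

Divide the type $1$ agents into the class $V$ of those who veto $U$, for whom $|s|<g$, and the class $F$ of the rest, for whom $g\le|s|$. A superscript records the sign of $\tau$. With $\lambda=\frac{4-a}3$, define $u=(\xi,\phi,\eta)\in\mathbb R\times\mathbb R\times L^2(I,U)$ by the table
\[
\begin{array}{c|ccc}
\text{agent}&\xi&\phi&\eta\\\hline
\text{type }2&p&\tau(1-m)&\psi_p\\
F^+&1&s&0\\
F^-&-1&-(1+ag)&0\\
V^+&1-g&0&-\lambda\Psi\\
V^-&-1&-g&-\lambda\Psi
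\end{array}
\]
and use the inner product
\[
\ip{u_i}{u_j}=\xi_i\xi_j+\phi_i\phi_j+\tfrac34\ip{\eta_i}{\eta_j}.
\]

\begin{proof}[Proof of Lemma~\ref{lem:pair}]
Write $Q=Q(i,j)$. As $Q$ is symmetric, there are four cases.

\medskip\noindent\textbf{Case 1: both agents are of type $2$.}
Assume $p_i\le p_j$. We have
\[
D(i,j)+D(j,i)=\bigl[e_i-v_i(p_j)+e_j-v_j(p_i)\bigr]+\bigl[(e_i-\tau_js_i-g_i)+(e_j-\tau_is_j-g_j)\bigr].
\]
The first bracket is at most $p_j-p_i=1-p_ip_j-\beta(p_i,p_j)$. For $a\in[p_i,p_j]$, this is the Lipschitz property. For $a>p_j$, concavity gives $e_i\le v_i(p_j)$, while $e_j-v_j(p_i)\le v_j(p_j)-v_j(p_i)\le p_j-p_i$. The case $a<p_i$ is symmetric.

The second bracket is at most $1-\phi_i\phi_j+m_im_j$. If $\tau_i=\tau_j$, this bound equals $m_i+m_j$, and it follows from (C2). If $\tau_i\ne\tau_j$, the bracket consists of a term $x-g\le1+a-m$ for one agent and a term $y-g\le\delta-m$ for the other. It is then at most $2-m_i-m_j=1-\phi_i\phi_j-m_im_j$.

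By (C2), $m_im_j\le\frac14(1+p_i)(1-p_j)=\frac14\beta(p_i,p_j)$. Adding $\ip{u_i}{u_j}=p_ip_j+\phi_i\phi_j+\frac34\beta(p_i,p_j)$ gives $Q\le2$.

\medskip
In Cases 2 and 3, agent $i$ is of type $2$ and agent $j$ is of type $1$. The symbols $p,\tau,e,x,y,m$ refer to $i$. The symbols $s,g,G$ and $\sigma=|s|$ refer to $j$. Let $\Delta=v_j(a)-v_j(p)$. By \eqref{eq:split} and (G2),
\begin{align}
D(j,i)&=s(2a-p-\tau)+g-2G(a)+G(p)\label{eq:D1}\\
&=\Delta+(a-\tau)s+g-G(a)\;\le\;|a-p|+(a-\tau)s+ag.\label{eq:D2}
\end{align}

\noindent\textbf{Case 2: $i$ is of type $2$ and $j\in F$.}
Here $D(i,j)=2y-g_i$ if $j\in F^+$, and $D(i,j)=2x-g_i$ if $j\in F^-$.
\begin{enumerate}
\item[(a)] $j\in F^+$, $\tau=1$. We have $\Delta-G(a)\le(a-p)^+$. This is clear for $p\le a$, and for $p>a$, (G3) gives $\Delta\le G(p)-G(a)\le G(a)$. By (C1), $y+p\le1-(a-p)^+$, and by (C2), $y-g_i\le m$. The equality in \eqref{eq:D2} now gives
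\[
Q\le1+m+(1-m)s-\delta s+g=2+g-\delta s-(1-m)(1-s).
\]
This is at most $2$, because $g\le\min\{s,1-s\}\le\delta s+a(1-s)$ and $a\le1-m$.

\item[(b)] $j\in F^+$, $\tau=-1$. By \eqref{eq:D2}, and then (C1), (C2) and (G1),
\[
Q\le(2y+|a-p|+p)+(ms-g_i)+a(s+g)\le(2-a)+0+a=2 .
\]

\item[(c)] $j\in F^-$, $\tau=1$. In the same way,
\[
Q\le(2x+|a-p|-p)+(m-g_i)-1+\delta\sigma+amg\le(2+a)-1+\delta(\sigma+g)\le2 .
\]

\item[(d)] $j\in F^-$, $\tau=-1$. Since $\sigma\ge g$, \eqref{eq:D1} together with (G1) and (G2) gives
\[
D(j,i)\le g\bigl(-(1+2a-p)+1-2\delta+2\bigr)=gp .
\]
Also, $D(i,j)\le x+m$ and $\ip{u_i}{u_j}\le-p+1-m+ag$. So $Q\le1+x-p+g(a+p)$, which is at most $2$ by (C3).
\end{enumerate}

\noindent\textbf{Case 3: $i$ is of type $2$ and $j\in V$.}
Now $\sigma<g\le\frac12$. By \eqref{eq:psi}, $\frac34\ip{\eta_i}{\eta_j}=-(1-\frac a4)G(p)$. Hence
\[
D(j,i)+\tfrac34\ip{\eta_i}{\eta_j}=s(2a-p-\tau)+g+H,\qquad\text{where }H=\tfrac a4G(p)-2G(a).
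\]
By (G4), $G(p)\le G(a)+\frac32|a-p|$. With (G2), this yields
\begin{equation}\label{eq:H}
H\le\tfrac38|a-p|-\tfrac74\delta g .
\end{equation}
Suppose first that $j\in V^-$, so that $D(i,j)=e+x$.
\begin{enumerate}
\item[(a)] $\tau=1$. Here $Q=e+(x-p)+\sigma(\delta+p-a)+gm+H$. Bounding the terms by (C1), (C2) and \eqref{eq:H},
\[
Q\le\bigl(1-\tfrac12|a-p|\bigr)+\bigl(1-(p-a)^+\bigr)+\bigl(\delta g+(p-a)^+\bigr)+\tfrac12\delta g+\tfrac38|a-p|-\tfrac74\delta g\le2 .
\]

\item[(b)] $\tau=-1$. By (C3),
\[
Q=e+(x-p)-\sigma(1+2a-p)+g(2-m)+H\le\delta+1-(a+p)^++2g+H .
\]
As $\bar z_j\ge0$, (G3) gives $G(p)\le1+p\le\delta+(a+p)^+$. By (G2),
\[
2g+H\le a^2+\tfrac a4G(p)\le a^2+a\delta+(a+p)^+=a+(a+p)^+ .
\]
Hence $Q\le2$.
\end{enumerate}
Suppose next that $j\in V^+$, so that $D(i,j)=e+y$. Using $y+p\le1-(a-p)^+$, we get
\begin{align*}
Q&=e+(y+p)+(s+g)(a-p)+s(a-\tau)+\delta g+H\\
&\le1+e-(1-s-g)(a-p)^++s(a-\tau)+\delta g+H .
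\end{align*}
\begin{enumerate}
\item[(c)] $\tau=1$. By (C1) and (G1), $Q\le2-\frac12|a-p|+\delta g+H$. This is at most $2$ by \eqref{eq:H}.

\item[(d)] $\tau=-1$. We have $e\le\delta$, $\;s(a+1)\le2as+\delta g$, and $G(a)\ge\delta g$. Therefore
\[
Q\le1+\delta+2as+\tfrac a4G(p)-(1-s-g)(a-p)^+ .
\]
From $s<g\le\frac{1-s^2}2$ we obtain $s<\sqrt2-1<\frac37$ and $1-s-g\ge\frac{(1-s)^2}2\ge\frac{1-s}4$. By (G3),
\[
aG(p)\le(1-s)\,a(1-p)\le(1-s)\bigl(a+(a-p)^+\bigr).
\]
It follows that $Q\le1+\delta+a\cdot\frac{1+7s}4\le2$.
\end{enumerate}

\noindent\textbf{Case 4: both agents are of type $1$.}
Write $\sigma_i=|s_i|$, $\sigma_j=|s_j|$ and $S=g_i+g_j\le1$. Since $p_j=\tau_j$, (G2) gives
\begin{equation}\label{eq:D3}
D(i,j)\le(2a-\tau_j-\kappa_j)s_i+(|\kappa_j|-2\delta)g_i ,
\end{equation}
and likewise for $D(j,i)$. Each of the ten pairs of classes follows from \eqref{eq:D3}, (G1) and the definitions of $F$ and $V$. The class of $i$ is listed first. In the first seven pairs, $\eta_j=0$.
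\begin{enumerate}
\item[(a)] $F^+,F^+$: $\;Q\le S+1+s_is_j\le2-\frac12(s_i-s_j)^2$.
\item[(b)] $F^-,F^-$: $\;Q\le-3S+1+(1+ag_i)(1+ag_j)\le2$.
\item[(c)] $F^+,F^-$: $\;Q\le2(1+a)\sigma_i+2\delta\sigma_j+(1-2\delta)S-1-\sigma_i(1+ag_j)$, and this bound is affine in $a$. At $a=0$ it equals $\sigma_i+2\sigma_j-S-1\le2$. At $a=1$ it equals $3\sigma_i+g_i+g_j(1-\sigma_i)-1\le1+\sigma_i\le2$.
\item[(d)] $V^+,F^+$: $\;Q\le g_i+1+(1-g_i)=2$.
\item[(e)] $V^+,F^-$: $\;Q\le2(1+a)\sigma_i+(2a-1)g_i+\delta-(1-g_i)\le1+a$, as $\sigma_i,g_i\le\frac12$.
\item[(f)] $V^-,F^+$: $\;Q\le g_i+3\sigma_j-1-g_i\sigma_j\le2\sigma_j\le2$.
\item[(g)] $V^-,F^-$: $\;Q\le g_i-g_j+1+g_i(1+ag_j)\le1+2g_i\le2$.
\end{enumerate}
In the last three pairs, \eqref{eq:psi} gives $\frac34\ip{\eta_i}{\eta_j}\le\frac{(3+\delta)^2}{12}S\le(\frac34+\delta)S$.
\begin{enumerate}
\item[(h)] $V^+,V^+$: $\;Q\le(1-2\delta)S+(1-g_i)(1-g_j)+(\frac34+\delta)S\le1+g_ig_j+\frac34S\le2$.
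\item[(i)] $V^-,V^-$: $\;Q\le-2\delta S+1+g_ig_j+(\frac34+\delta)S\le2$.
\item[(j)] $V^+,V^-$: here $D(i,j)\le3\sigma_i-\delta g_i$ and $D(j,i)\le\delta\sigma_j-2\delta g_j\le-\delta g_j$. Hence $Q\le3\sigma_i-(1-g_i)+\frac34S\le\frac74$.
\end{enumerate}
This covers all pairs of agents.
\end{proof}

\section{A Lower Bound on Randomized Mechanisms}

A strategyproof vote between two outcomes cannot learn how strongly the voters feel. This is a standard source of lower bounds; see for example \cite{MPR}. It does not apply directly to agents with one location, because lotteries that use interior points can distinguish agents who prefer the same endpoint. With several locations, it applies to all mechanisms.

\begin{theorem}\label{thm:lower}
Let $k$ be odd, and consider two agents with $k$ locations each, whose types are arbitrary, fixed and known. No randomized strategyproof mechanism has an approximation ratio below $\frac32-\frac1{2k}$. Consequently, when the number of locations is unrestricted, the optimal ratio is exactly $\frac32$, whether the permitted types are $\{1\}$, $\{2\}$ or $\{1,2\}$.
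\end{theorem}

\begin{proof}
If all the locations of an agent are endpoints, then $G\equiv0$ and $v(t)=st$. For either type, the values $s=\pm1$ and $s=\pm\frac1k$ can be obtained in this way. Fix one such report for each value, and let $\mu(s_1,s_2)=\E[Y]$ on the corresponding profile.

Agent $1$ wants to maximize $\E[Y]$ both when $s_1=1$ and when $s_1=\frac1k$. Applying strategyproofness in both directions gives $\mu(1,-\frac1k)=\mu(\frac1k,-\frac1k)$. The same argument for agent $2$ gives $\mu(\frac1k,-\frac1k)=\mu(\frac1k,-1)$. Call this common value $\mu$.

Let $c=\frac12-\frac1{2k}$. Then $W(t)=ct$ on the profile $(1,-\frac1k)$, and $W(t)=-ct$ on the profile $(\frac1k,-1)$. The optimum of $1+W$ is $1+c$ on both. The mechanism obtains $1+c\mu$ on the first and $1-c\mu$ on the second, and one of these is at most $1$. So its ratio is at least $1+c$. The last claim follows by letting $k\to\infty$ and using Theorem~\ref{thm:main}.
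\end{proof}

\section{Locations of Both Types on Circles and Spheres}\label{sec:sphere}

We now replace $I$ by the sphere $\mathbb S^r$, $r\ge1$, with the geodesic distance $d$ scaled to have diameter $2$. We also let each \emph{location} have its own private type, so that an agent may want the facility close to his shop and far from his home. A location $z$ contributes $d(z,t)$ to the benefit of its owner if it is of type $1$, and $2-d(z,t)$ if it is of type $2$. We define $w_i$, $v_i$ and $W$ as before, and let $p_i$ be a maximizer of $v_i$, chosen by a fixed rule from the report of agent $i$.

\begin{theorem}\label{thm:sphere}
With probability $\frac23$, draw an agent $j$ with probability $w_j$ and choose $p_j$. Otherwise, choose a uniformly random point of $\mathbb S^r$. This mechanism is strategyproof and $\frac32$-approximate. When the number of locations is unrestricted, no randomized strategyproof mechanism has a smaller ratio, even if all locations are of the same type.
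\end{theorem}

\begin{proof}
A report matters only when its agent is drawn, and then the truthful report gives him a best point. So the mechanism is strategyproof.

Since $d(z,t)=2-d(-z,t)$, we may replace each type $1$ location by a type $2$ location at its antipode. For $t\in\mathbb S^r$, let $h_t(\omega)=\sign(\omega\cdot t)$, viewed as a unit vector in $L^2$ of the uniform distribution on $\mathbb S^r$. A random hyperplane through the origin separates two points with probability equal to their angle divided by $\pi$ (see \cite{GW}). Hence $\ip{h_z}{h_t}=1-d(z,t)$, and $v_i(t)=\ip{M_i}{h_t}$ with $M_i=\avg_zh_z$.

Every location is a feasible site, so $v_i(p_i)\ge\avg_zv_i(z)=\|M_i\|^2$. It follows that
\[
\|2M_i-h_{p_i}\|^2=4\|M_i\|^2-4v_i(p_i)+1\le1 .
\]
Let $M=\sum_iw_iM_i$ and $P=\sum_iw_ih_{p_i}$. By convexity, $\|2M-P\|\le1$. Therefore, for every point $a$,
\[
\sum_jw_jW(p_j)=\ip MP\ge2\|M\|^2-\|M\|\ge\|M\|-\tfrac12\ge W(a)-\tfrac12 .
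\]
The mean of $W$ over the sphere is $0$. So $1+\E[W(Y)]\ge1+\frac23(W(a)-\frac12)=\frac23(1+W(a))$.

For the lower bound, place all locations at two antipodal points $\pm z_0$. Then $v_i(t)=s_i\,(1-d(z_0,t))$ for some $s_i$, and the proof of Theorem~\ref{thm:lower} applies with $1-d(z_0,Y)$ in place of $Y$.
\end{proof}

\section{Future Research}

Three questions remain. First, on the interval we assumed, as in \cite{FS}, that all the locations of an agent share one type, and the Pair Lemma uses the resulting convexity or concavity. We do not know whether $\frac32$ is achievable there when one agent has locations of both types. Second, the veto compares lotteries by expected benefit. It would be interesting to know whether a lottery over deterministic strategyproof mechanisms can achieve $\frac32$ in our model on the interval, as it does on spheres. Third, our lower bound reaches $\frac32$ only in the limit. For agents with at most $k$ locations, $k\ge3$ odd, our results place the optimal ratio in $[\frac32-\frac1{2k},\frac32]$ but do not determine it.

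\end{document}
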